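# Random coefficients identify risk aversion in first-price auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

First-price bids do not identify the utility function of risk-averse bidders when the private-value distribution is unrestricted. Existing nonparametric identification results compare different levels of competition or different auction formats. This paper shows that one format and one number of bidders suffice when private values are linear in the auction covariates, with random coefficients of unknown distribution. Suppose that the covariates range over a cone and that the coefficients satisfy a lower-tail condition. If the slopes are not driven by a single signal, bids identify the whole concave utility function and the joint distribution of the coefficients. Otherwise it is enough to know one number, the asymptotic elasticity of utility, and this number cannot be dispensed with in general. When the covariates vary in an arbitrarily small open convex set, a CRRA parameter is identified if and only if values do not follow a linear quantile regression, and utility is nonparametrically identified in two submodels. An estimator without smoothing parameter is shown to be consistent.

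*JEL*: C14, C57, D44

*Keywords*: First-price auction; risk aversion; nonparametric identification; random coefficients; quantile regression; comonotonicity.

## 1 Introduction

Since Maskin and Riley (1984), it has been understood that the bidders' attitude to risk affects the ranking of auction formats and the design of an optimal one. Measuring it from first-price bids is difficult. Under risk neutrality bids identify the private-value distribution, see Guerre, Perrigne and Vuong (2000). With an unknown utility function, high bids can be explained by high values or by fear of losing. Guerre, Perrigne and Vuong (2009, GPV hereafter) prove that the two explanations cannot be separated without further restrictions.

Most remedies bring in a second bidding environment. GPV identify the utility function when the number of bidders varies while the value distribution does not, or when an instrument moves participation only. Zincenko (2018) and Jun and Zincenko (2022) develop estimators and tests along these lines. Grundl and Zhu (2019) allow for unobserved heterogeneity, and Chen, Gentry, Li and Lu (2020) for selective entry. Lu and Perrigne (2008) combine first-price and ascending auctions that share a value distribution. The closest earlier result is due to Campo, Guerre, Perrigne and Vuong (2011), who exploit auction covariates instead. They need a parametric utility function and a parametric form for one conditional quantile of the values.

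In applications, covariates usually enter through a linear model. Haile, Hong and Shum (2003) use constant slopes. Gimenes and Guerre (2022, GG hereafter) let the slopes depend on the bidder's rank, which gives a quantile regression, and also put forward a general random-coefficient specification. To estimate a constant relative risk aversion (CRRA) parameter they again compare auction sizes or formats, although one of their tests rejects exogeneity of the format in timber data. Their method rests on a stability property: risk-neutral or CRRA bidding turns a quantile regression for values into a quantile regression for bids. The present paper starts from two observations. This stability is an obstacle to identifying risk aversion, and it is exceptional. Away from it, a wrong utility function recovers values that are not linear in the covariates.

This leads to four results.

First, Theorem 3 shows that the utility function and the distribution of the random coefficients are jointly and nonparametrically identified from auctions of a single size and format. It applies, for instance, when there are two unbounded positive covariates and the coefficients have a continuous positive density on a box. The true structure is distinguished from every other pair made of a concave utility function and a compactly supported coefficient distribution. To my knowledge, this is the first nonparametric identification result for the bidders' utility function that needs no variation in competition, entry conditions or format.

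Second, the same theorem covers the case where all slopes are driven by one signal. Identification then holds once the asymptotic elasticity of utility is known, and hence within the class of all bounded utility functions. The CRRA quantile regression of GG shows that this one number can really be lost.

Third, Theorems 5 and 6 deal with covariates that have a small support. The CRRA parameter is identified if and only if the model is not a quantile regression, and it has a closed form. Conversely, in a quantile regression with a curved slope function, utility is nonparametrically identified if and only if it is not CRRA. Nonparametric identification also holds for multidimensional slopes with a nonrandom intercept, under a shape condition.

Fourth, Theorem 7 shows that an integrated quantile-regression criterion estimates both primitives consistently.

When the outcome is observed, the distribution of the coefficients is known to be identified, see Beran and Millar (1994), Hoderlein, Klemelä and Mammen (2010) and Masten (2018). Here the outcome is latent, and it is recovered from bids only through an unknown function. The proofs show that the overidentifying restrictions of the random-coefficient model determine this function. The use of large covariate values in Theorem 3 is in the tradition of Chamberlain (1986). The concavity of integrated quantiles comes from the theory of risk measures, see Rockafellar and Uryasev (2000) and, for its equality case, Cheung (2010).

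Section 2 presents the model and two cases where identification fails. Section 3 states the assumptions and the main results, and Section 4 lists what remains open. Appendix A states preliminary lemmas. Appendices B and C contain the two key arguments, for the slopes and for the intercept. Appendices D and E prove the main and the preliminary results.

## 2 First-price auction and random-coefficient specification

An object with characteristics $X\in\mathbb R^D$ is sold by first-price sealed-bid auction to $I\ge2$ symmetric bidders, without a binding reserve price. The number $I$ is fixed and known, and $k=I-1$. The econometrician observes $X$ and the bids. The private values are

$$V_i=\Gamma_{0i}+X^\top\Gamma_{1i},\qquad i=1,\dots,I,\tag{2.1}$$

where the vectors $\Gamma_i=(\Gamma_{0i},\Gamma_{1i})$ are iid, independent of $X$, and have a compactly supported distribution $P$ on $\mathbb R^{D+1}$. Let $V(\alpha|x)$, $\alpha\in[0,1]$, be the left-continuous quantile function of $\Gamma_0+x^\top\Gamma_1$, with $V(0|x)=V(0+|x)$. A superscript $(1)$ denotes a derivative with respect to $\alpha$.

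### 2.1 Risk aversion and equilibrium bids

The bidders share a utility function $U$ that does not depend on $X$. It belongs to the class $\mathcal U$ of continuous concave functions on $[0,\infty)$ with $U(0)=0$ and $U(1)=1$ that have a continuous positive derivative on $(0,\infty)$.

Set $\lambda=U/U'$ and $\lambda(0)=0$. For $0<s<t$, concavity gives $U(t)\ge U(s)+U'(t)(t-s)$ and $U'(t)\le U'(s)$, so that

$$\lambda(t)-\lambda(s)\ge t-s,\qquad 0\le s\le t.\tag{2.2}$$

Hence $\lambda$ is an increasing homeomorphism of $[0,\infty)$. Conversely, let $\lambda$ be continuous with $\lambda(0)=0$, (2.2) and $\int_0^1ds/\lambda(s)=\infty$. Then $U(t)=\exp\int_1^tds/\lambda(s)$ is in $\mathcal U$, because $d\log U'=(dt-d\lambda)/\lambda\le0$.

A bidder of rank $\alpha$ who bids like rank $a$ gets $a^kU(V(\alpha|x)-B(a|x))$, where $B(\cdot|x)$ is the bid quantile function. As in GPV, the symmetric equilibrium is described by the first-order condition

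$$\alpha B^{(1)}(\alpha|x)=k\,\lambda\big(V(\alpha|x)-B(\alpha|x)\big),\qquad V(0|x)\le B(\alpha|x)\le V(\alpha|x).\tag{2.3}$$

A solution is locally absolutely continuous on $(0,1]$ and satisfies the equation almost everywhere. By Lemma A.1 it exists and is unique for every *structure* $(U,P)$. The markup is

$$m(\alpha|x)=V(\alpha|x)-B(\alpha|x).$$

For CRRA utility $U(t)=t^\nu$ with $0<\nu\le1$, one has $\lambda(t)=t/\nu$ and

$$B(\alpha|x)=\frac{\theta}{\alpha^{\theta}}\int_0^\alpha a^{\theta-1}V(a|x)\,da,\qquad\theta=\frac k\nu.\tag{2.4}$$

### 2.2 Observationally equivalent structures

The support of $X$ is the closure of a nonempty open set $\mathcal X$. Two structures are *observationally equivalent* if they generate the same $B(\cdot|x)$ for all $x$ in $\mathcal X$. The true structure is written $(U,P)$, and objects attached to a competing one carry a tilde.

**Proposition 1.** *Suppose that $V(\cdot|x)$ is continuous for each $x\in\mathcal X$ and that $(\tilde U,\tilde P)$ is observationally equivalent to $(U,P)$. Define the continuous function $\chi(t)=\tilde\lambda^{-1}(\lambda(t))-t$, for which $\chi(0)=0$. Then*

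$$\tilde V(\alpha|x)=V(\alpha|x)+\chi\big(m(\alpha|x)\big)\qquad\text{for all }(\alpha,x)\in[0,1]\times\mathcal X.\tag{2.5}$$

Indeed, (2.3) gives $\tilde\lambda(\tilde m)=\lambda(m)$ for almost all $\alpha$, which is (2.5). The equality extends to all $\alpha$ because its left side is a quantile function and its right side is continuous.

Identification of $U$ means that $\chi$ must vanish. The only information available is that both $V$ and $\tilde V$ come from (2.1).

### 2.3 Homogenized bids and quantile regression

The homogenized-bid model is (2.1) with a nonrandom $\Gamma_1$. Say that $P$ is a *quantile regression* if

$$V(\alpha|x)=\gamma_0(\alpha)+x^\top\gamma_1(\alpha)\qquad\text{on }[0,1]\times\mathcal X.\tag{2.6}$$

This is (2.1) with $\Gamma=(\gamma_0(A),\gamma_1(A))$ for a single uniform signal $A$.

**Proposition 2.** *Suppose that $V(\cdot|x)$ is continuous and strictly increasing for each $x\in\mathcal X$.*

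*(i) If $\Gamma_1$ is nonrandom, every continuously differentiable $\omega$ with $\omega(0)=0$ and $0<\inf\omega'\le\sup\omega'\le1$ gives an observationally equivalent structure with $\tilde\lambda=\lambda\circ\omega^{-1}$.*

*(ii) If $P$ is a quantile regression and $\lambda(t)=t/\nu$ on the range of $m$, every $\tilde\nu\in(0,\nu]$ gives an observationally equivalent quantile regression with $\tilde U(t)=t^{\tilde\nu}$.*

To see this, set $\tilde V=B+\omega(V-B)$, with $\omega(t)=\tilde\nu t/\nu$ in (ii). The pair $(\tilde\lambda,\tilde V)$ solves (2.3) with the same $B$. Each increment of $\tilde V$ is a convex combination of those of $B$ and $V$, with positive weight on the latter, so $\tilde V$ is strictly increasing. In (i), $m$ does not depend on $x$, so $\tilde V$ is again a homogenized-bid model. In (ii), $B$ is affine in $x$ by (2.4), and therefore so is $\tilde V$.

Part (i) is the nonidentification phenomenon of GPV. Part (ii) is a consequence of the stability property of GG.

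## 3 Main results

Let $Q(\alpha|u)$ be the quantile function of $u^\top\Gamma_1$. The *asymptotic elasticity* of $U$, a notion due to Kramkov and Schachermayer (1999), is

$$e(U)=\limsup_{t\to\infty}\frac{tU'(t)}{U(t)}=\limsup_{r\to\infty}\frac{\lambda^{-1}(r)}{r}\in[0,1].$$

It equals $\nu$ for $U(t)=t^\nu$. It vanishes for every bounded $U$, since $tU'(t)\le2(U(t)-U(t/2))$.

### 3.1 Main assumptions

The assumptions bear on the true structure only.

**Assumption A.** For each $x\in\mathcal X$, $V(\cdot|x)$ is continuous and strictly increasing.

**Assumption C.** There is a nonempty open convex cone $\mathcal C\subset\mathbb R^D$ such that, for each nonzero $u\in\mathcal C$, $tu\in\mathcal X$ for all large $t$.

**Assumption T.** For some $u\in\mathcal C$, the variable $S=u^\top\Gamma_1-Q(0|u)$ has a continuous cdf $F$ and, as $h\downarrow0$:

(i) $F(hs)/F(h)\to s^p$ for all $s>0$ and some $p\ge1$;

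(ii) the distribution of $\Gamma_0$ given $S\le h$ converges weakly to some $\pi$.

**Assumption S.** The function $\lambda$ is twice continuously differentiable on $(0,\infty)$, and each $V(\cdot|x)$ is continuously differentiable on $(0,1)$.

Assumption A says that the value distribution has no atom and no gap. Assumption C holds for $\mathcal X=(a,\infty)^D$, with $\mathcal C$ the positive orthant. It is therefore compatible with positive covariates and positive values. Assumption S is used only in Theorem 6.

Assumption T requires the slope to be random in one direction, with a lower tail of power type. Under T-(i), the restriction $p\ge1$ is automatic when $S$ has a bounded density. Neither $p$ nor $\pi$ needs to be known. Assumption T holds in the following cases.

- $\Gamma$ has a continuous positive density on a closed box. Take $u$ with no zero entry. For small $h$, the set $\{S\le h\}$ is the product of an interval and a small simplex, and $p=D$.
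- $\Gamma$ has a continuous positive density on a closed ellipsoid, as with the truncated normal or Student coefficients of GG. The set $\{S\le h\}$ is a cap, $p=1+D/2$, and $\pi$ is a point mass.
- $P$ is a quantile regression with continuous coefficients, and $u^\top\gamma_1(\cdot)$ has a continuous positive derivative on $[0,1]$. Then $p=1$ and $\pi$ is a point mass.

### 3.2 Nonparametric identification

Say that the slopes are *comonotone* if $u\mapsto Q(\alpha|u)$ is linear on $\mathcal C$ for every $\alpha$. This means that one signal ranks the bidders in the same way in all directions of $\mathcal C$.

**Theorem 3.** *Suppose that Assumptions A, C and T hold. Let $(\tilde U,\tilde P)$ be any structure observationally equivalent to $(U,P)$. Then $\tilde U=U$ on $[0,\infty)$ and $\tilde P=P$, provided one of the following holds:*

*(i) the slopes of $P$ are not comonotone;*

*(ii) $e(\tilde U)=e(U)$.*

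**Corollary 4.** *Under Assumptions A, C and T, $(U,P)$ is identified among all structures if $D\ge2$ and $\Gamma_1$ has a Lebesgue density. It is also identified, for any $D\ge1$, if $\mathcal C=\mathbb R^D$.*

Nothing is asked of $\tilde P$ beyond a compact support, and nothing is asked of $U$ or $\tilde U$ beyond membership in $\mathcal U$. Proposition 2-(i) shows that random slopes are needed. Proposition 2-(ii) shows that conditions (i) and (ii) cannot both be dropped. A CRRA quantile regression can satisfy all three assumptions and still have an equivalent structure for each elasticity in $(0,\nu]$.

The proof examines (2.5) at three scales along a ray $x=tu$ with $t$ large.

1. Terms of order $t$ involve only the slopes. After averaging over $\log t$, two arbitrary utility functions behave like two CRRA ones. A concavity property of the mean bid then shows that the slope distributions can differ only if the slopes are comonotone.
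2. Terms of order one describe the bidders with the very lowest slopes. Their markups stay bounded as $t$ grows, and they reveal that $\chi$ converges at infinity without oscillating.
3. Terms of order $1/t,1/t^2,\dots$ in the distribution of $V_i/t$ carry the conditional moments of the intercept. Because $\chi$ does not oscillate, these moments agree across the two structures. This forces $\chi$ to vanish everywhere, including at small stakes.

**Participation and other extensions.** Theorem 3 applies to each $I$ separately. Both $P$ and $U$ may thus depend on the number of bidders, as long as (2.1) holds given $I$. Exogenous participation becomes an overidentifying restriction even though utility is unknown. Winning bids suffice, since their cdf is the $I$th power of the bid cdf.

If only some covariates are unbounded, the others can be held fixed and absorbed in the intercept. When the reduced model satisfies the conditions of Theorem 3, $U$ is identified. Then (2.3) gives $V$, and Lemma A.3 gives $P$.

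Finally, add to (2.1) a bounded auction effect $Y$ that only the bidders observe. Let $Y$ be independent of the $\Gamma_i$ given $X$, with $\mathbb E[Y|X]=0$. The bids become $B(A_i|X)+Y$ with independent uniform ranks $A_i$. Given $X$, the cumulant of order $n\ge2$ of $Y$ is the joint cumulant of the first bid and $n-1$ copies of the second. As in Krasnokutskaya (2011), this identifies the distribution of $Y$ and $B(\cdot|x)$, so Theorem 3 still applies.

### 3.3 Covariates with a small support

Assumptions C and T are now dropped. Let $\bar B(x)=\int_0^1B(\alpha|x)\,d\alpha$ be the mean bid. Given $x_a,x_b\in\mathcal X$, write $\Delta f=f(x_a)+f(x_b)-2f\big((x_a+x_b)/2\big)$.

**Theorem 5.** *Suppose that Assumption A holds, $\mathcal X$ is convex and $U(t)=t^\nu$. Then $\bar B$ is concave, and the following are equivalent:*

*(i) $(\nu,P)$ is identified among structures with CRRA utility;*

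*(ii) $P$ is not a quantile regression;*

*(iii) $\Delta\bar B<0$ for some $x_a,x_b\in\mathcal X$.*

*For any pair as in (iii),*

$$\nu=(I-1)\,\frac{\Delta\bar B}{\Delta\bar B-\Delta B(1|\cdot)}.\tag{3.1}$$

The CRRA parameter is thus read from the mean bid and the upper bound of the bids at three covariate values. The identifying condition is curvature of an ordinary regression function, which can be checked in the data.

Let $\mathcal M=m((0,1)\times\mathcal X)$ be the set of markups that occur. Bids carry no information about $\lambda$ beyond the closure of this set. Knowing $\lambda$ on $\mathcal M$ amounts to knowing $U$ there up to scale.

**Theorem 6.** *Suppose that Assumptions A and S hold and $\mathcal X$ is convex. Let $(\tilde U,\tilde P)$ be observationally equivalent to $(U,P)$, with $\tilde\lambda$ twice continuously differentiable on $(0,\infty)$. Then $\tilde P=P$ and $\tilde\lambda=\lambda$ on $\mathcal M$ in each of the following cases.*

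*(i) $P$ and $\tilde P$ are quantile regressions, $\gamma_1(\cdot)$ maps no open interval into a straight line, and $\lambda$ is not linear on $\mathcal M$.*

*(ii) $P$ and $\tilde P$ have nonrandom intercepts and $P$ is not a quantile regression. Moreover, for $x$ in a dense subset of $\mathcal X$, there is no open interval on which $V^{(1)}(\alpha|x)$ is proportional to a power of $\alpha$.*

The curvature condition in (i) needs $D\ge2$. It holds in the three-covariate quantile regression used in the simulations of GG. Under this condition, Theorem 6-(i) and Proposition 2-(ii) show that utility is identified in the quantile-regression model if and only if it is not CRRA on $\mathcal M$.

Case (ii) describes a lot made of several goods in observed quantities $X$, with private unit values $\Gamma_1$. Its last condition holds when $V^{(1)}(\cdot|x)$ is real analytic on $(0,1)$ and is not a power function.

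### 3.4 Estimation

Fix a constant $M_0$ and a finite function $\Lambda$. Let $\Theta$ be the set of structures such that $\|\Gamma\|\le M_0$ almost surely and, for every $t$, $\lambda$ is $\Lambda(t)$-Lipschitz on $[0,t]$. Let $B_{\tilde U,\tilde P}$ be the solution of (2.3) for $(\tilde U,\tilde P)$, and let $\rho_\alpha(q)=q(\alpha-\mathbb I(q\le0))$ be the check function. Given $L$ iid auctions, define

$$(\widehat U,\widehat P)\in\arg\min_{(\tilde U,\tilde P)\in\Theta}\ \frac1{LI}\sum_{\ell=1}^L\sum_{i=1}^I\frac1{1+\|X_\ell\|}\int_0^1\rho_\alpha\big(B_{i\ell}-B_{\tilde U,\tilde P}(\alpha|X_\ell)\big)\,d\alpha.\tag{3.2}$$

**Theorem 7.** *Suppose that Assumptions A, C and T hold, the slopes are not comonotone, and $(U,P)\in\Theta$. Then, almost surely, $\widehat U\to U$ uniformly on bounded intervals and $\widehat P\to P$ weakly.*

No bandwidth or sieve dimension is involved. The reason is that Theorem 3 places no regularity condition on the competing distribution, so the criterion can be minimized over a fixed compact set.

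## 4 Final remarks

Linearity of values in the covariates is usually imposed to reduce dimension. With random slopes it also separates preferences from values. The price is the specification (2.1) itself, including independence of the coefficients from the covariates, and a utility function that is the same for all objects.

Several questions are not settled here.

- With a small covariate support, a random intercept and nonparametric utility, identification is proved only within the quantile-regression model.
- When the slopes are comonotone but $P$ is not a quantile regression, as can happen with a single positive covariate, it is not known whether bids determine $e(U)$.
- Assumption T is sufficient but may not be necessary.
- Theorem 7 gives no rate of convergence. Since the proof of Theorem 3 uses large covariates and extreme quantiles, the rate may be slow.

## Appendix A - Structure, notations and first results

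Theorem 3 follows from Theorems B.1 and C.1. The lemmas below are proved in Appendix E. Write $t_+=\max(t,0)$.

**Lemma A.1.** *Let $U\in\mathcal U$.*

*(i) For the quantile function $V$ of any bounded variable, (2.3) has a unique solution $B$.*

*(ii) Let $B_1,B_2$ be absolutely continuous on $[a,b]\subset(0,\infty)$, with $B_j\le V_j$ and $\alpha B_j^{(1)}=k\lambda(V_j-B_j)$ almost everywhere. If $|V_1-V_2|\le\epsilon$ on $[a,b]$, then*

$$|B_1(\alpha)-B_2(\alpha)|\le\epsilon+(a/\alpha)^k|B_1(a)-B_2(a)|,\qquad\alpha\in[a,b].$$

*(iii) In (i), $U\big(V(\alpha)-B(\alpha)\big)\ge\kappa^kU\big(V(\alpha)-V(\kappa\alpha)\big)$ for all $\alpha\in(0,1]$ and $\kappa\in(0,1)$.*

Since $\Gamma_1$ is bounded, $V(\alpha|x)$ is Lipschitz in $x$, uniformly in $\alpha$. Letting $a\downarrow0$ in (ii) gives the same property for $B$ and $m$. Under Assumption A, $m$ is therefore jointly continuous, and by (iii) it is positive for $\alpha>0$. Also $m(0|x)=0$.

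**Lemma A.2.** *Let $Z$ be a bounded random vector in $\mathbb R^d$ and $q(\cdot|z)$ the quantile function of $z^\top Z$. For $\theta>0$, let $b(\alpha|z)=\theta\alpha^{-\theta}\int_0^\alpha a^{\theta-1}q(a|z)\,da$. Then $z\mapsto\int_0^1b(\alpha|z)\,d\alpha$ is concave. It is affine on a convex set if and only if $q(\alpha|\cdot)$ is affine on this set for every $\alpha$.*

**Lemma A.3.** *Let $\mathcal O\subset\mathbb R^d$ be such that $\{sz:s\in\mathbb R,\ z\in\mathcal O\}$ has a nonempty interior. The distribution of a bounded random vector $Z$ is determined by those of $z^\top Z$, $z\in\mathcal O$.*

**Lemma A.4.** *Endow $\Theta$ with locally uniform convergence of $\lambda$ and weak convergence of $P$. Then $\Theta$ is compact and metrizable, and $B_{U,P}(\alpha|x)$ is continuous on $\Theta$ for each $\alpha\in(0,1]$ and each $x$.*

One outside result is needed in Appendix C. It is the Abelian half of Karamata's theorem, see Feller (1971, Section XIII.5). If the cdf $F$ of $S\ge0$ satisfies Assumption T-(i), then

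$$\lim_{t\to\infty}\frac{\mathbb E\,e^{-tS}}{F(1/t)}=c_p,\qquad c_p=\int_0^\infty e^{-y^{1/p}}dy.\tag{A.1}$$

In Appendices B and C, Assumptions A and C hold, $(\tilde U,\tilde P)$ is observationally equivalent to $(U,P)$, and $M$ bounds $|\Gamma_0|$ and $|\tilde\Gamma_0|$. Then

$$|V(\alpha|tu)-tQ(\alpha|u)|\le M,\qquad|\tilde V(\alpha|tu)-t\tilde Q(\alpha|u)|\le M.\tag{A.2}$$

For $u\in\mathcal C$, the functions $Q(\cdot|u)$ and $\tilde Q(\cdot|u)$ are thus uniform limits of continuous functions, hence continuous. Set $\delta=\tilde Q-Q$. For nonzero $u\in\mathcal C$ and large $t$, (2.5) gives

$$\big|\chi\big(m(\alpha|tu)\big)-t\,\delta(\alpha|u)\big|\le2M.\tag{A.3}$$

## Appendix B - The slopes

**Theorem B.1.** *If $\delta$ does not vanish identically on $[0,1]\times\mathcal C$, then $e(\tilde U)\ne e(U)$, and the slopes of both $P$ and $\tilde P$ are comonotone.*

**Proof.** The argument uses Assumption A only through the continuity of $V$ and $\tilde V$, so the two structures can be exchanged. Assume therefore that $\delta_*=\delta(\alpha_*|u_*)>0$ for some $(\alpha_*,u_*)$.

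**Step 1: an approximate inverse of $\chi$.** The path $t\mapsto m(\alpha_*|tu_*)$ is continuous on some $[t_0,\infty)$. It tends to infinity, by (A.3) and because $\chi$ is locally bounded.

For $\mu\ge m(\alpha_*|t_0u_*)$, let $\tau(\mu)$ be the first time this path reaches $\mu$. Then $\tau$ is increasing and unbounded, and $|\chi(\mu)-\tau(\mu)\delta_*|\le2M$. Hence $\chi(\mu)\to\infty$, and there is a constant $C$ such that

$$\chi(\mu_1)<\chi(\mu_2)+C\qquad\text{whenever }0\le\mu_1\le\mu_2.\tag{B.1}$$

In particular $\chi>-C$, so $\delta\ge0$ by (A.3).

Define the nondecreasing functions

$$H(z)=\min\{\mu\ge0:\chi(\mu)\ge z\},\qquad K(z)=\lambda(H(z)),\qquad z\in\mathbb R.$$

The definition of $H$ and (B.1) give

$$H(\chi(\mu))\le\mu\le H(\chi(\mu)+C).\tag{B.2}$$

With $C_1=C+2M$, (A.3) then yields

$$H\big(t\delta(\alpha|u)-C_1\big)\le m(\alpha|tu)\le H\big(t\delta(\alpha|u)+C_1\big).\tag{B.3}$$

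The same bounds hold for $\lambda(m)$, with $K$ in place of $H$.

**Step 2: growth and elasticities.** For $z\ge0$ one has $\chi(H(z))=z$. Therefore

$$K(z)=\tilde\lambda(H(z)+z)\ge H(z)+z.\tag{B.4}$$

Choose $0<\alpha_1<\alpha_2\le1$ such that $\delta(\cdot|u_*)\ge\delta_*/2$ on $[\alpha_1,\alpha_2]$. Integrating (2.3) and using (B.3) gives

$$k\log\frac{\alpha_2}{\alpha_1}\;K\Big(\frac{t\delta_*}2-C_1\Big)\le B(\alpha_2|tu_*)-B(\alpha_1|tu_*)\le V(1|tu_*)-V(0|tu_*)=O(t).$$

So $H(z)\le K(z)\le C_2(1+z)$ for all $z\ge0$ and some $C_2$.

Apply $\lambda$ to the second inequality in (B.2), with $\mu=\lambda^{-1}(r)$. This gives

$$r\le C_2\big(1+C+\tilde\lambda^{-1}(r)-\lambda^{-1}(r)\big).$$

Dividing by $r$ and letting $r\to\infty$ shows that $e(\tilde U)\ge e(U)+1/C_2$.

**Step 3: averaging over the stakes.** For a sequence $t_n\to\infty$, write

$$\langle f(t)\rangle_n=\frac1{\log t_n}\int_1^{t_n}\frac{f(t)}{t^2}\,dt.$$

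Changing a locally bounded $f$ on a bounded interval does not affect the limit. By Step 2, the sequence can be chosen so that $\langle H(t)\rangle_n\to\bar H$ and $\langle K(t)\rangle_n\to\bar K$. These limits are finite, with $\bar H\ge0$ and $\bar K\ge1+\bar H$ by (B.4).

For any $a\ge0$ and any real $c$,

$$\langle H(at+c)\rangle_n\to a\bar H,\qquad\langle K(at+c)\rangle_n\to a\bar K.\tag{B.5}$$

This is clear for $a=0$. For $a>0$, substitute $z=at+c$ to obtain the integral $a\int H(z)(z-c)^{-2}dz$. Since $H(z)=O(z)$, replacing $(z-c)^{-2}$ by $z^{-2}$ for large $z$ changes it by $O(1)$. So does replacing the upper limit $at_n+c$ by $t_n$. The same argument applies to $K$.

Fix a nonzero $u\in\mathcal C$. By (A.2), (B.3) and (B.5),

$$\langle B(\alpha|tu)\rangle_n\to b(\alpha|u):=Q(\alpha|u)-\bar H\delta(\alpha|u),\qquad\langle\lambda(m(\alpha|tu))\rangle_n\to\bar K\delta(\alpha|u).$$

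The second sequence is bounded uniformly in $\alpha$. Average the integrated form of (2.3). Fubini's theorem and dominated convergence give

$$b(\beta|u)-b(\alpha|u)=k\bar K\int_\alpha^\beta\delta(a|u)\frac{da}a,\qquad0<\alpha<\beta\le1.$$

Since $\tilde Q-b=(1+\bar H)\delta$, this says that $\alpha b^{(1)}=\theta(\tilde Q-b)$. Here $\theta=k\bar K/(1+\bar H)>0$ does not depend on $u$. As $b$ is bounded,

$$b(\alpha|u)=\theta\alpha^{-\theta}\int_0^\alpha a^{\theta-1}\tilde Q(a|u)\,da.\tag{B.6}$$

This also holds trivially at $u=0$.

**Step 4: comonotonicity.** By the definition of $b$,

$$\int_0^1b(\alpha|u)\,d\alpha=(1+\bar H)\,u^\top\mathbb E\Gamma_1-\bar H\,u^\top\mathbb E\tilde\Gamma_1,$$

which is linear in $u$. By (B.6) and Lemma A.2, $\tilde Q(\alpha|\cdot)$ is affine on $\mathcal C$ for every $\alpha$. Then so are $b(\alpha|\cdot)$ and $Q=(b+\bar H\tilde Q)/(1+\bar H)$. Both $Q$ and $\tilde Q$ are positively homogeneous in $u$, so they are linear. $\square$

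## Appendix C - The intercept

**Theorem C.1.** *Suppose that Assumption T holds in the direction $u$ and that $\delta(\cdot|u)=0$. Then $\chi=0$ on $[0,\infty)$.*

**Proof.** Let $\tilde S=u^\top\tilde\Gamma_1-Q(0|u)$, which has the same distribution as $S$. Their common quantile function $Q_S$ is continuous, and it is strictly increasing because $F$ is continuous.

Let $V_t,\tilde V_t,B_t$ be obtained by subtracting $tQ(0|u)$ from $V(\cdot|tu),\tilde V(\cdot|tu),B(\cdot|tu)$, and let $m_t=V_t-B_t$. Thus $V_t$ and $\tilde V_t$ are the quantile functions of $\Gamma_0+tS$ and $\tilde\Gamma_0+t\tilde S$. Both are within $M$ of $tQ_S$, and $\tilde V_t=V_t+\chi(m_t)$ for large $t$.

Fix $\alpha_0>0$ and $\kappa\in(0,1)$. Then $V_t(\alpha)-V_t(\kappa\alpha)\to\infty$ uniformly over $\alpha\ge\alpha_0$. By Lemma A.1-(iii),

$$\liminf_{t\to\infty}\ \inf_{\alpha\ge\alpha_0}U(m_t(\alpha))\ge\kappa^k\sup U.$$

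Since $\kappa<1$ is arbitrary and $U$ is strictly increasing,

$$\inf_{\alpha\ge\alpha_0}m_t(\alpha)\to\infty\qquad\text{for each }\alpha_0>0.\tag{C.1}$$

**Step 1: the lowest bidders in the true structure.** Let $N_t=F(1/t)$. Consider the distribution of $(\Gamma_0,tS)$ divided by $N_t$. By Assumption T, the mass it gives to $E\times[0,s]$ tends to $\pi(E)s^p$ for every $\pi$-continuity set $E$. It therefore converges weakly to $\pi\otimes d(s^p)$ on each $[-M,M]\times[0,s]$. The limit gives no mass to a line $\{\tau+s=v\}$, so

$$\frac{\mathbb P(\Gamma_0+tS\le v)}{N_t}\to G(v):=\int(v-\tau)_+^p\,\pi(d\tau).$$

The function $G$ is continuous, and strictly increasing where it is positive. Let $W$ be its inverse on $(0,\infty)$, which satisfies $|W(y)-y^{1/p}|\le M$. Inverting the last display gives

$$V_t(yN_t)\to W(y)\qquad\text{locally uniformly in }y\in(0,\infty).$$

In the same way, $tQ_S(yN_t)\to y^{1/p}$.

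The differential equation in (2.3) is unchanged by a rescaling of $\alpha$, so Lemma A.1-(ii) applies to the functions $y\mapsto B_t(yN_t)$. Fix $0<y_1<y_2$, and let $0<y_0<\min(1,y_1)$. For large $t$, one has $-M\le B_t(y_0N_t)\le V_t(y_0N_t)\le M+1$. Hence

$$\limsup_{t,t'\to\infty}\ \sup_{y\in[y_1,y_2]}|B_t(yN_t)-B_{t'}(yN_{t'})|\le(2M+1)(y_0/y_1)^k.$$

Let $y_0\downarrow0$. It follows that $m_t(yN_t)$ converges locally uniformly to a continuous function $\mu(y)$.

Lemma A.1-(iii) passes to the limit and gives $U(\mu(y))\ge\kappa^kU(W(y)-W(\kappa y))$. As for (C.1), this implies that $\mu(y)\to\infty$ when $y\to\infty$.

**Step 2: the competing structure has a limit of the same form.** By Step 1, $\tilde V_t(yN_t)$ converges to the continuous nondecreasing function

$$\tilde W(y)=W(y)+\chi(\mu(y))\ge-M.\tag{C.2}$$

For $q>0$,

$$\frac{\mathbb E\,e^{-q(\tilde\Gamma_0+t\tilde S)}}{N_t}=\int_0^{1/N_t}e^{-q\tilde V_t(yN_t)}dy\ \longrightarrow\ \int_0^\infty e^{-q\tilde W(y)}dy.\tag{C.3}$$

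To justify the limit, note that the integrand is at most $e^{qM}e^{-qtQ_S(yN_t)}$. This bound converges pointwise to $e^{qM}e^{-qy^{1/p}}$. Its integral is $e^{qM}\mathbb E[e^{-qtS}]/N_t$, which by (A.1) tends to $e^{qM}c_pq^{-p}$, the integral of the pointwise limit. So the generalized dominated convergence theorem applies.

Define probability measures on $[-M,M]$ by

$$\tilde\pi_t(E)=\frac{\mathbb E\big[\mathbb I(\tilde\Gamma_0\in E)\,e^{-t\tilde S}\big]}{\mathbb E\,e^{-tS}},$$

and let $\tilde\pi$ be a weak limit point as $t\to\infty$. By (C.3) and (A.1), for every $q>0$,

$$\int e^{-q\tau}\,\tilde\pi_{qt}(d\tau)=\frac{\mathbb E\,e^{-q(\tilde\Gamma_0+t\tilde S)}}{\mathbb E\,e^{-qtS}}\ \longrightarrow\ \frac{q^p}{c_p}\int_0^\infty e^{-q\tilde W(y)}dy.$$

Setting $\tilde G(v)=\int(v-\tau)_+^p\,\tilde\pi(d\tau)$, this gives

$$\int_0^\infty e^{-q\tilde W(y)}dy=c_pq^{-p}\int e^{-q\tau}\,\tilde\pi(d\tau)=\int e^{-qv}\,d\tilde G(v).$$

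By uniqueness of Laplace transforms, the image of Lebesgue measure under $\tilde W$ is $d\tilde G$. Hence $\tilde W$ is the inverse of $\tilde G$.

**Step 3: $\chi$ does not oscillate at infinity.** For $v>M$ and $w=1/v$,

$$G(v)^{-1/p}=w\Big(\int(1-\tau w)^p\,\pi(d\tau)\Big)^{-1/p}.$$

The right side is analytic in $w$ near $0$, with derivative $1$ at $0$. Its inverse has the form $\epsilon\mapsto\epsilon\,a(\epsilon)$, where $a$ is analytic and $a(0)=1$. Taking $\epsilon=y^{-1/p}$ gives, for large $y$,

$$W(y)-y^{1/p}=\frac{1/a(\epsilon)-1}{\epsilon},$$

which is analytic at $\epsilon=0$. The same holds for $\tilde W$.

By (C.2), $\chi(\mu(y))$ is therefore an analytic function of $y^{-1/p}$ near $0$. It has a finite limit $c$, and $\chi(\mu(y))-c$ does not change sign for large $y$. If $p=1$, then $W(y)-y$ and $\tilde W(y)-y$ are constant for $y\ge2M$, so $\chi(\mu(y))=c$ there.

Since $\mu(\cdot)$ is continuous and tends to infinity, there is a $\sigma\in\{-1,1\}$ such that

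$$\lim_{r\to\infty}\chi(r)=c,\qquad\sigma\big(\chi(r)-c\big)\ge0\ \text{ for large }r,\ \text{ with equality if }p=1.\tag{C.4}$$

**Step 4: conditional moments of the intercept.** Let $\Gamma_0^*=\tilde\Gamma_0-c$. Define the signed measures

$$\xi_j(E)=\mathbb E\big[(\Gamma_0^*)^j\,\mathbb I(\tilde S\in E)\big]-\mathbb E\big[\Gamma_0^j\,\mathbb I(S\in E)\big],\qquad j=0,1,\dots$$

Each $|\xi_j|$ is bounded by a constant times the distribution of $S$. So $\xi_j$ has no atom and is carried by $(0,\bar s]$, where $\bar s=Q_S(1)$. Also $\xi_0=0$. Suppose, for a contradiction, that some $\xi_j$ is not zero, and let $j\ge1$ be the smallest such index.

Call $g$ *admissible* if it is infinitely differentiable, nondecreasing, and vanishes on $(-\infty,s_1]$ for some $s_1>0$. By Taylor's formula and the choice of $j$,

$$R(t):=\mathbb E\,g\Big(\tilde S+\frac{\Gamma_0^*}t\Big)-\mathbb E\,g\Big(S+\frac{\Gamma_0}t\Big)=\frac1{j!\,t^j}\int g^{(j)}d\xi_j+O(t^{-j-1}).$$

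In terms of quantiles, with $\eta_t=\chi(m_t)-c$,

$$R(t)=\int_0^1\Big[g\Big(\frac{V_t(\alpha)+\eta_t(\alpha)}t\Big)-g\Big(\frac{V_t(\alpha)}t\Big)\Big]d\alpha.$$

Choose $\alpha_0>0$ with $Q_S(\alpha_0)<s_1$. For large $t$, the integrand vanishes on $[0,\alpha_0]$. On $[\alpha_0,1]$, (C.1) and (C.4) show that $\eta_t\to0$ uniformly and that $\sigma\eta_t\ge0$ for large $t$, with equality if $p=1$. Hence $R(t)=o(1/t)$, and $\sigma R(t)\ge0$ for large $t$, with equality if $p=1$. Comparing with the expansion gives, for every admissible $g$,

$$\sigma\int g^{(j)}d\xi_j\ge0,\qquad\text{with equality if }j=1\text{ or }p=1.\tag{C.5}$$

Let $f\ge0$ be infinitely differentiable, with compact support in $(0,\infty)$. Its $j$-fold integral from $0$ is admissible. So (C.5) shows that $\sigma\xi_j$ is a nonnegative measure, and that it is zero if $j=1$ or $p=1$.

It remains to consider $j\ge2$ and $p>1$. For $a>0$, let $g$ be the $j$-fold integral from $0$ of $f(\cdot)-f(\cdot-a)$. Then $g^{(j-1)}(s)=\int_{s-a}^sf\ge0$, so $g$ is admissible because $j\ge2$. Let $f$ increase to the indicator of $(0,h)$ in (C.5). For a constant $C_j$, this gives

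$$\sigma\xi_j\big((a,a+h]\big)\le\sigma\xi_j\big((0,h]\big)\le C_jF(h).$$

Cover $(0,\bar s]$ by intervals of length $h$. The total mass of $\sigma\xi_j$ is then at most $C_j(1+\bar s/h)F(h)$. But $F(h)/h\to0$, because $F$ is monotone and $F(h/2)/F(h)\to2^{-p}<1/2$. So $\xi_j=0$ in this case too, which is the desired contradiction.

**Step 5: conclusion.** All the $\xi_j$ vanish. The bounded vectors $(\Gamma_0^*,\tilde S)$ and $(\Gamma_0,S)$ thus have the same moments, hence the same distribution. So $\tilde V_t=V_t+c$, that is, $\chi(m_t(\alpha))=c$ for all $\alpha$ and all large $t$.

Taking $\alpha=0$ gives $c=\chi(0)=0$. The range of $m_t$ contains $[0,m_t(1)]$, and $m_t(1)\to\infty$ by (C.1). Hence $\chi=0$ on $[0,\infty)$. $\square$

## Appendix D - Proofs of main results

### D.1 Proof of Theorem 3 and Corollary 4

Under (i) or (ii), Theorem B.1 shows that $\delta=0$ on $[0,1]\times\mathcal C$. Theorem C.1 then gives $\chi=0$. Thus $\tilde\lambda=\lambda$, and so $\tilde U=U$. By (2.5), $\tilde V=V$ on $[0,1]\times\mathcal X$. Lemma A.3 with $\mathcal O=\{1\}\times\mathcal X$ gives $\tilde P=P$.

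For Corollary 4, suppose that the slopes are comonotone, say $Q(\alpha|u)=u^\top\gamma_1(\alpha)$ on $\mathcal C$. By Lemma A.3, $\Gamma_1$ is distributed as $\gamma_1(A)$ with $A$ uniform. The cone contains a basis $u_1,\dots,u_D$, and each $u_d^\top\gamma_1(\cdot)$ is continuous and nondecreasing. So $\gamma_1$ is a rectifiable curve. For $D\ge2$ its image is Lebesgue negligible, which rules out a density.

If $\mathcal C=\mathbb R^D$, both $u^\top\gamma_1$ and $-u^\top\gamma_1$ are nondecreasing for every $u$. Then $\Gamma_1$ is constant, contrary to Assumption T. In both cases of the corollary, Theorem 3-(i) therefore applies. $\square$

### D.2 Proof of Theorem 5

Apply Lemma A.2 to (2.4), with $Z=\Gamma$ and $z=(1,x)$. It shows that $\bar B$ is concave, and affine on $\mathcal X$ exactly when $P$ is a quantile regression. As $\bar B$ is continuous, (ii) and (iii) are equivalent. Proposition 2-(ii) shows that (i) implies (ii).

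Now integrate $V=B+\nu\alpha B^{(1)}/k$ over $\alpha$. Integration by parts gives

$$\mathbb E\Gamma_0+x^\top\mathbb E\Gamma_1=\bar B(x)+\frac\nu k\big(B(1|x)-\bar B(x)\big).$$

The left side is affine in $x$, so $k\,\Delta\bar B=\nu\big(\Delta\bar B-\Delta B(1|\cdot)\big)$. Under (iii), neither side is zero, and (3.1) follows. The same formula holds for any observationally equivalent CRRA structure, so $\tilde\nu=\nu$. Then (2.5) and Lemma A.3 give $\tilde P=P$. $\square$

### D.3 Proof of Theorem 6

The set $\mathcal M\subset(0,\infty)$ is an interval with infimum $0$. The function $\chi$ is twice continuously differentiable on $(0,\infty)$, because $\tilde\lambda'\ge1$. Let $z=\tilde V-V=\chi(m)$, which is continuously differentiable in $\alpha\in(0,1)$.

In case (i), write $z=\zeta_0(\alpha)+x^\top\zeta_1(\alpha)$. In case (ii), $z(0|tx)=0$ for all $t$ near $1$, which forces the two intercepts to be equal. Hence $z(\alpha|tx)=t\,z(\alpha|x)$ and $V^{(1)}(\alpha|tx)=t\,V^{(1)}(\alpha|x)$.

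**Step 1: $\chi'\chi''=0$ on $\mathcal M$.** Suppose not. Then there is an open set $J\times\mathcal N\subset(0,1)\times\mathcal X$, with $J$ an interval, on which $m=H(z)$ for a local inverse $H$ of $\chi$ such that $H''\ne0$. Set $K=\lambda\circ H$. Since $B=V-H(z)$, (2.3) becomes

$$\alpha V^{(1)}=H'(z)\,\alpha z^{(1)}+kK(z)\qquad\text{on }J\times\mathcal N.\tag{D.1}$$

*Case (i).* The gradient of (D.1) with respect to $x$ is

$$\alpha\gamma_1^{(1)}=H'(z)\,\alpha\zeta_1^{(1)}+\big[H''(z)\,\alpha z^{(1)}+kK'(z)\big]\zeta_1.$$

If $\zeta_1$ vanished on $J$, then $\gamma_1$ would be constant there, which is excluded. So $J$ can be shrunk until $\zeta_1$ has no zero on it.

Let $\Pi_\alpha$ be the orthogonal projection onto $\zeta_1(\alpha)^\perp$. Then $\Pi_\alpha\gamma_1^{(1)}=H'(z)\,\Pi_\alpha\zeta_1^{(1)}$. For fixed $\alpha$, the factor $H'(z)$ varies with $x$ while the two vectors do not. Hence $\Pi_\alpha\zeta_1^{(1)}=0$ and $\Pi_\alpha\gamma_1^{(1)}=0$. The first equality says that $\zeta_1$ has a constant direction on $J$. The second then says that $\gamma_1(J)$ lies on a straight line, a contradiction.

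*Case (ii).* Take $x\in\mathcal N$ in the dense subset, and write $\zeta=z(\cdot|x)$ and $v=V^{(1)}(\cdot|x)$. At the point $tx$, for $t$ near $1$, (D.1) reads

$$t\alpha v=H'(t\zeta)\,t\alpha\zeta^{(1)}+kK(t\zeta).$$

If $\zeta$ vanished on $J$, this would give $v=0$ there, contrary to Assumption A. So shrink $J$ until $\zeta$ has no zero on it. With $w=t\zeta(\alpha)$,

$$\frac{\alpha v(\alpha)}{\zeta(\alpha)}=H'(w)\,\frac{\alpha\zeta^{(1)}(\alpha)}{\zeta(\alpha)}+\frac{kK(w)}w.$$

After shrinking $J$ again, this holds for all $\alpha\in J$ and all $w$ in one fixed open interval. Subtract the equations for two values of $\alpha$. Since $H'$ is not constant, $\alpha\zeta^{(1)}/\zeta$ and $\alpha v/\zeta$ are both constant on $J$. So $\zeta$, and then $v$, is proportional to a power of $\alpha$ on $J$, a contradiction.

**Step 2: $\chi=0$ on $\mathcal M$.** By Step 1, $(\chi')^2$ is constant on $\mathcal M$. Since $\chi'$ is continuous and $\chi(0)=0$, it follows that $\chi(r)=cr$ on $\mathcal M$ for some $c$. Suppose that $c\ne0$, so that $m=z/c$ and $B=V-z/c$.

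*Case (i).* Both $m$ and $\lambda(m)=\alpha B^{(1)}/k$ are affine in $x$. Hence $\lambda''(m(\alpha|x))=0$ whenever $\zeta_1(\alpha)\ne0$.

Such $\alpha$ are dense. Otherwise $m$ would be free of $x$ on an interval. Then so would be $V^{(1)}=m^{(1)}+k\lambda(m)/\alpha$, and $\gamma_1$ would be constant there. By continuity, $\lambda''=0$ on $\mathcal M$. As $\lambda(0)=0$, $\lambda$ is linear on $\mathcal M$, a contradiction.

*Case (ii).* Both $m$ and $B^{(1)}$ are homogeneous of degree one in $x$. So $\lambda(tr)=t\lambda(r)$ for $r\in\mathcal M$ and $t$ near $1$. This gives $r\lambda'(r)=\lambda(r)$, so $\lambda$ is linear on $\mathcal M$ and (2.4) holds for some $\theta>0$.

The mean of $B=V-(\tilde V-V)/c$ is affine in $x$. By Lemma A.2, $P$ is a quantile regression, a contradiction.

Hence $c=0$. This gives $\tilde\lambda=\lambda$ on $\mathcal M$ and $\tilde V=V$, and Lemma A.3 gives $\tilde P=P$. $\square$

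### D.4 Proof of Theorem 7

All bids generated by $\Theta$ are bounded by $M_0(1+\|X\|)$ in absolute value. So the contribution of an auction to (3.2) is uniformly bounded. By Lemma A.4 and dominated convergence, it is continuous on the compact metric space $\Theta$. Such a class satisfies a uniform strong law of large numbers, see van der Vaart (1998, Example 19.8). Almost surely, every limit point of $(\widehat U,\widehat P)$ therefore minimizes the population criterion.

For $\alpha\in(0,1)$, the conditional expectation of $\rho_\alpha(B_{i\ell}-q)$ given $X_\ell=x$ is minimized only at $q=B(\alpha|x)$, because $B(\cdot|x)$ is continuous. So a population minimizer satisfies $B_{\tilde U,\tilde P}(\alpha|x)=B(\alpha|x)$ for almost all $(\alpha,x)$. By continuity, this holds on all of $[0,1]\times\mathcal X$. Theorem 3-(i) shows that the minimizer is $(U,P)$.

Thus $\widehat P\to P$ weakly and $\widehat\lambda\to\lambda$ locally uniformly. Then $\widehat U(t)=\exp\int_1^tds/\widehat\lambda(s)$ converges to $U(t)$ for each $t$. The convergence is uniform on bounded intervals, because these functions are monotone and $U$ is continuous. $\square$

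## Appendix E - Proofs of preliminary results

### E.1 Proof of Lemma A.1

**Proof of (ii).** Let $d=B_1-B_2-\epsilon$ and $m_j=V_j-B_j$. Where $d>0$, one has $m_2-m_1\ge d$. By (2.2),

$$\alpha d^{(1)}=k\big(\lambda(m_1)-\lambda(m_2)\big)\le-kd$$

almost everywhere on this set. So $\alpha^kd_+$ is nonincreasing. Exchanging the indices gives the bound.

**Proof of (i).** By Carathéodory's existence theorem, the equation $\alpha B_n^{(1)}=k\lambda\big((V-B_n)_+\big)$ has a nondecreasing solution on $[1/n,1]$ with $B_n(1/n)=V(0)$.

This solution stays below $V$. Indeed, suppose that $B_n(\alpha)>V(\alpha)$, and let $\beta<\alpha$ be the last point where $B_n\le V(\alpha)$. On $(\beta,\alpha]$ one has $B_n>V$, so $B_n$ is constant on $[\beta,\alpha]$, which is impossible.

By (ii) with $\epsilon=0$, the sequence $B_n$ is locally uniformly Cauchy on $(0,1]$. Its limit solves the integrated form of (2.3). Uniqueness follows from (ii) by letting $a\downarrow0$.

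**Proof of (iii).** There is nothing to prove if $V(\alpha)=V(\kappa\alpha)$. Otherwise, consider $\phi(a)=a^kU(V(\alpha)-B(a))$ on $[\kappa\alpha,\alpha]$, which is positive at $\kappa\alpha$. As long as $\phi>0$,

$$(\log\phi)'(a)=\frac ka\Big(1-\frac{\lambda(V(a)-B(a))}{\lambda(V(\alpha)-B(a))}\Big)\ge0$$

almost everywhere. So $\phi$ stays positive and is nondecreasing. The inequalities $\phi(\alpha)\ge\phi(\kappa\alpha)$ and $B(\kappa\alpha)\le V(\kappa\alpha)$ give the result. $\square$

### E.2 Proof of Lemma A.2

For $s\in(0,1)$, the integrated quantile satisfies

$$\Phi(s|z):=\int_0^sq(a|z)\,da=\max_{v\in\mathbb R}\big\{sv-\mathbb E(v-z^\top Z)_+\big\},$$

the maximum being attained at $v=q(s|z)$. The maximand is jointly concave in $(v,z)$, so $\Phi(s|\cdot)$ is concave.

The substitution $\alpha=a/s$ gives $a^{\theta-1}\int_a^1\alpha^{-\theta}d\alpha=\int_a^1s^{\theta-2}ds$. Two applications of Fubini's theorem then yield

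$$\int_0^1b(\alpha|z)\,d\alpha=\theta\int_0^1s^{\theta-2}\,\Phi(s|z)\,ds.$$

The integral converges because $\Phi(s|z)=O(s)$. This proves concavity.

Suppose that the left side is affine on a convex set. Take $z_0,z_1$ in this set and $w\in[0,1]$. The function

$$s\mapsto\Phi\big(s|wz_1+(1-w)z_0\big)-w\,\Phi(s|z_1)-(1-w)\,\Phi(s|z_0)$$

is continuous and nonnegative, and its weighted integral is zero. So it vanishes identically. Taking its left derivative at $s=\alpha$, or its right derivative if $\alpha=0$, shows that $q(\alpha|\cdot)$ is affine. The converse is immediate. $\square$

### E.3 Proof of Lemma A.3

The function $y\mapsto\mathbb E\,e^{y^\top Z}$ is real analytic on $\mathbb R^d$. The given distributions determine it on a nonempty open set, hence everywhere, and it determines the distribution of $Z$. $\square$

### E.4 Proof of Lemma A.4

The Lipschitz bound implies $\int_0^1ds/\lambda(s)=\infty$. So the functions $\lambda$ allowed in $\Theta$ are exactly those that satisfy this bound, $\lambda(0)=0$ and (2.2). These conditions are closed, and compactness follows from the Arzelà–Ascoli and Prokhorov theorems.

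Let $(U_n,P_n)\to(U,P)$ in $\Theta$, and fix $x$. All markups lie in $[0,\bar m]$, where $\bar m=2M_0(1+\|x\|)$. On this interval, the difference quotients of $\lambda_n$ lie between $1$ and $\Lambda(\bar m)$. Hence $d_n=|B_n-B|$ satisfies, almost everywhere,

$$\alpha d_n^{(1)}\le-kd_n+k\epsilon_n(\alpha),\qquad\epsilon_n(\alpha)=\Lambda(\bar m)\,|V_n(\alpha|x)-V(\alpha|x)|+\sup_{[0,\bar m]}|\lambda_n-\lambda|.$$

Multiplying by $\alpha^{k-1}$ and integrating gives

$$\alpha^kd_n(\alpha)\le k\int_0^\alpha a^{k-1}\epsilon_n(a)\,da.$$

Weak convergence implies almost everywhere convergence of quantile functions. So the right side tends to zero by bounded convergence. $\square$
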